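# On Exact Penalty Parameters for Relative Entropy Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Relative entropy minimization on $k$ points with $m$ moment constraints can be relaxed by an $\ell_p$ penalty with parameter $\sigma$. Feasible constraints are met exactly once $\sigma$ passes a threshold, which is unknown in advance and can be arbitrarily large. We consider moments that are perturbed by independent Gaussian noise of variance $\tau^2$. For the uniform prior, we show that a parameter of order $\Gamma\log k/(\tau\delta)$ is exact on all feasible outcomes outside an event of probability $\delta$, for every constraint matrix. The factor $\Gamma$ is given explicitly for every $p$. Its order is $\sqrt{\log m}$ for $p=1$ and $m^{1/4}$ for $p=2$; for $p=\infty$ it is $m^{1/2}$ with inequality constraints and $m^{3/4}$ with equality constraints. We construct matrices, with entries of unrestricted size, that show how little this can be improved. For $\delta\le1/10$ and any fixed $\alpha>0$, the bound is optimal within a constant factor if $k\ge\exp(m^\alpha)$ and $m$ is large, and within a factor $O(m^\alpha)$ as soon as $k$ exceeds a large enough multiple of $m$. The construction also gives polytopes in $\mathbb R^m$ with $O(m)$ vertices and Gaussian surface area $\Omega(m^{1/4-\alpha})$.**

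***Index Terms*—Exact penalty, Gaussian surface area, Lagrange multiplier, maximum entropy, moment constraint, relative entropy, smoothed analysis.**

## I. Introduction

Suppose that a probability mass function $w$ on $k$ points is to be estimated from a strictly positive prior $q$ and from $m$ moment constraints, which take one of the forms

$$Aw\le b\qquad\text{or}\qquad Aw=b, \tag{1}$$

with $A\in\mathbb R^{m\times k}$. Let $\mathcal I(w;q)=\sum_j w_j\log(w_j/q_j)$. For moments that are noisy or uncertain, Friedlander and Gupta [1] study the problem

$$\begin{aligned}&\underset{w}{\text{minimize}}\ \ \mathcal I(w;q)+\sigma D(Aw-b)\\&\text{subject to}\ \ \mathbf 1^Tw=1,\quad w\ge0.\end{aligned} \tag{2}$$

We take the distortion to be $D(x)=\|x^+\|_p$ for inequalities and $D(x)=\|x\|_p$ for equalities, where $1\le p\le\infty$. Let $1/p+1/d=1$.

These penalties are exact. If the constrained problem has a Lagrange multiplier $y^*$, then the solution of (2) satisfies (1) for all $\sigma>\|y^*\|_d$ [1, Theorem 4.3 and Corollary 4.5]. Write $\sigma^*(b)$ for the infimum of the parameters at which (1) is satisfied. The estimate does not change beyond this threshold, so $\sigma^*(b)$ marks the end of the range over which $\sigma$ needs to be tuned.

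The multiplier is available only after the constrained problem is solved, and no bound on it holds for all data. For example, with two points, a uniform prior, and the constraint $w_1\le b<1/2$, the threshold is $\log((1-b)/b)$. However, one of the reasons given in [1] for using a penalty is that $b$ contains noise. We therefore ask how large $\sigma^*(b)$ can be when

$$b=\bar b+\tau g, \tag{3}$$

where $g$ is a standard Gaussian vector, $\tau>0$, and $A$ and $\bar b$ are arbitrary.

In this correspondence, we bound the threshold from above and below for every $p$. Assume throughout that $m\ge6$, and put

$$\Gamma_0=\sqrt{\min(d,\log m)}\;m^{1/(2d)},\qquad
\Gamma=\begin{cases}m^{1/d-1/4}&\text{for equalities with }p>2,\\ \Gamma_0&\text{otherwise.}\end{cases} \tag{4}$$

For the three usual norms, $\Gamma$ has the following orders.

| | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| $Aw\le b$ | $\sqrt{\log m}$ | $m^{1/4}$ | $m^{1/2}$ |
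| $Aw=b$ | $\sqrt{\log m}$ | $m^{1/4}$ | $m^{3/4}$ |

For the uniform prior, let $\hat\sigma$ be the least number such that

$$P\{b\text{ is feasible and }\sigma^*(b)>\hat\sigma\}\le\delta\quad\text{for all }A\in\mathbb R^{m\times k}\text{ and }\bar b\in\mathbb R^m.$$

We prove that there are absolute constants $C$, $C_0$, and $0<c<1$ such that, for $k\ge C_0m$ and $0<\delta\le1/10$,

$$c^{\kappa}\,\frac{\Gamma\log k}{\tau\delta}\ \le\ \hat\sigma\ \le\ C\,\frac{\Gamma\log k}{\tau\delta},
\qquad \kappa=\left\lceil\frac{\log m}{\log\log(k/m)}\right\rceil. \tag{5}$$

For $p=1$, the exponent $\kappa$ can be replaced by $1$. For other $p$, fix $\alpha>0$. If $k\ge\exp(m^\alpha)$, then $\kappa$ is bounded in terms of $\alpha$, and (5) determines $\hat\sigma$ up to a constant factor. If only $k\ge C_\alpha m$, with $C_\alpha$ large enough, then $c^\kappa\ge c\,m^{-\alpha}$. Thus no exponent in the table can be lowered, even for problems whose number of points is linear in the number of constraints. Equality constraints need $k>m$ to be feasible with positive probability, so for them linear size is the least possible.

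Section II expresses the threshold as the norm of a gradient. Section III bounds this gradient for an arbitrary prior, and Section IV constructs the examples. In Section V we apply the construction to polytopes with few vertices. Section VI discusses extensions and limitations.

### A. Other Work on Multipliers and Gaussian Surface Area

The relation between exact penalties and multipliers is classical [2]. Campbell [3] solved (2) for one equality constraint. Singh and Vishnoi [4] bound maximum entropy multipliers in terms of the distance from $b$ to the boundary of the feasible set. Straszak and Vishnoi [5] remove the dependence on that distance for approximate dual solutions, when the features are integral and the facets of their convex hull have small coefficients. We make no assumption on $A$, and we bound the exact multiplier.

Ball [6] proved that convex sets in $\mathbb R^m$ have Gaussian surface area $O(m^{1/4})$. Dunagan, Spielman, and Teng [7] used this theorem to show that Gaussian perturbations keep linear programs away from the boundary of feasibility. The upper bound in (5) for $p=2$ follows by combining their idea with that of [4], and we do not claim it as new. The upper bounds for $p>2$ need only elementary additions. For $p<2$, that approach still gives $m^{1/4}$. We reduce it to $\Gamma_0$ with a weighted form of Ball's inequality and an $\ell_p$ version of an argument of Nazarov [8].

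Nazarov [8] also showed that Ball's bound has the right order, using random polytopes with $\exp(\Theta(\sqrt m))$ facets. For problem (2), we need examples that are described by few columns and, for inequality constraints, are monotone. Our basic component is a maximum of sums over random small sets, in the spirit of Nazarov's polytopes and of Talagrand's random monotone sets [9]. Iterating a fixed component to approach an extremal exponent is an idea that Mossel and O'Donnell [10] used for Boolean functions. The new step is a tail condition that this convex component preserves for every input distribution (Lemma 4.2).

### B. Definitions

Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $E[Z;\mathcal E]$ for the expectation of $Z$ times the indicator of the event $\mathcal E$. The vector $x_J$ agrees with $x$ on the index set $J$ and is zero elsewhere. A function is *polyhedral* if it is the maximum of finitely many affine functions.

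Let $\gamma$ be the standard Gaussian density. The *Gaussian surface area* of a convex set $K$ with nonempty interior is $\int_{\partial K}\gamma\,dS$.

*Theorem 1.1 (Ball [6]):* Every convex set in $\mathbb R^n$ with nonempty interior has Gaussian surface area at most $4n^{1/4}$.

(Unbounded sets follow from bounded ones by truncation, and the case $n=1$ is immediate.) We also use the coarea formula. For a polyhedral $f$, an interval $T$, and a measurable $H\ge0$, it reads

$$E\big[H(g)\|\nabla f(g)\|_2;\,f(g)\in T\big]=\int_T\int_{\{f=t\}}H\gamma\,dS\,dt. \tag{6}$$

For $t>\inf f$, the set $\{f=t\}$ is the boundary of the polyhedron $\{f\le t\}$.

## II. The Exactness Threshold

Let $\phi(b)$ be the minimum of $\mathcal I(w;q)$ over the probability vectors that satisfy (1), and let $\phi(b)=\infty$ if there are none. We call $b$ *feasible* if $\phi(b)<\infty$. The function $\phi$ is convex, and

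$$0\le\phi(b)\le\log(1/q_{\min})\quad\text{for feasible }b, \tag{7}$$

where $q_{\min}=\min_jq_j$. For inequality constraints, $\phi$ is nonincreasing in each coordinate. We record a standard description of the threshold.

*Lemma 2.1 (Threshold as a Slope):* For feasible $b$,

$$\sigma^*(b)=\sup_{b'\ne b}\frac{(\phi(b)-\phi(b'))^+}{\|b-b'\|_p}, \tag{8}$$

and the solution of (2) satisfies (1) for every positive $\sigma\ge\sigma^*(b)$. If $\phi$ is finite near $b$ and differentiable at $b$, then $\sigma^*(b)=\|\nabla\phi(b)\|_d$.

*Proof:* The distortion $D(Aw-b)$ is the least value of $\|b'-b\|_p$ among the right-hand sides $b'$ for which $w$ satisfies (1). The optimal value of (2) is therefore

$$\min_{b'}\ \phi(b')+\sigma\|b'-b\|_p.$$

By strict convexity, (2) has a unique solution. That solution satisfies (1) if and only if the optimal value equals $\phi(b)$, which happens if and only if $\sigma$ is at least the right-hand side of (8).

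At a point of differentiability, convexity bounds each quotient in (8) by $\|\nabla\phi(b)\|_d$. This value is approached along a direction of steepest descent. □

## III. A Sufficient Penalty Parameter

### A. Gradients of Convex Functions

In this subsection, $f$ is a polyhedral function on $\mathbb R^m$, $L>0$, gradients are evaluated at $g$, and

$$E_L[Z]\stackrel{\text{def}}{=}E[Z;\,0\le f(g)\le L].$$

Theorem 1.1 and (6) give, in every dimension,

$$E_L\|\nabla f\|_2\le4m^{1/4}L. \tag{9}$$

To treat other norms, fix $2\le d<\infty$. Where $\nabla f\ne0$, define

$$v=\frac{\nabla f}{\|\nabla f\|_d},\qquad u_i=\operatorname{sign}(v_i)|v_i|^{d-1},\qquad X=|g^Tu|.$$

Set $X=0$ elsewhere. Note that $v^Tu=1$ and $\|u\|_2\le\|u\|_p=1$. The first lemma below controls the gradient where $X$ is small. The second will control it where $X$ is large.

*Lemma 3.1 (Disjoint Prisms):* For $2\le d<\infty$,

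$$E_L\left[\frac{\|\nabla f\|_d}{1+X}\right]\le eL.$$

*Proof:* Let $K=\{f\le t\}$ with $t>\inf f$. On a facet of $K$ with outer Euclidean unit normal $\nu$, the vector $u$ is determined by $\nu$, and $\nu^Tu=\|\nu\|_d$. Consider the prism formed by the points $x+\theta u$, where $x$ is in the relative interior of the facet and $\theta>0$. For every $x'\in K$,

$$\|x+\theta u-x'\|_p\ge\frac{\nu^T(x+\theta u-x')}{\|\nu\|_d}\ge\theta.$$

Hence $x$ is a nearest point of $K$ to $x+\theta u$ in the $\ell_p$ norm. Because $1<p\le2$, nearest points are unique, and the prisms over different facets are disjoint. Their Gaussian measures therefore add up to at most one:

$$1\ge\int_{\partial K}\|\nu\|_d\int_0^\infty\gamma(x+\theta u)\,d\theta\,dS(x).$$

Now $\gamma(x+\theta u)\ge\gamma(x)\exp(-\theta|x^Tu|-\theta^2/2)$, and this is at least $\gamma(x)/e$ for $\theta\le1/(1+|x^Tu|)$. Thus

$$\int_{\partial K}\frac{\|\nu\|_d}{1+|x^Tu|}\,\gamma\,dS\le e.$$

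Integrate over $t\in[0,L]$ and apply (6). □

*Lemma 3.2 (Weighted Gradient Bound):* For $r\ge1$,

$$E_L\Big[\Big(\sum_i(\partial_if)^2|g_i|^{2r}\Big)^{1/2}\Big]\le(Cr)^{r/2}m^{1/4}L.$$

*Proof:* Fix an integer $j\ge0$, and let $J_j=\{i:|g_i|\ge j\}$. Write $g=g'+g''$, where $g'$ and $g''$ are independent and have independent $N(0,1/2)$ coordinates. Let $J=\{i:|g'_i|\ge j/2\}$.

Given $g$, the variable $g'_i$ is symmetric about $g_i/2$. Each $i\in J_j$ therefore belongs to $J$ with conditional probability at least $1/2$. By Jensen's inequality,

$$E\big[\|(\nabla f)_J\|_2\,\big|\,g\big]\ge\big\|E[(\nabla f)_J\,|\,g]\big\|_2\ge\tfrac12\|(\nabla f)_{J_j}\|_2. \tag{10}$$

Condition instead on $g'$, which determines $J$, and on the coordinates of $g''$ outside $J$. Then $f(g)$ is a polyhedral function of the $|J|$ standard Gaussian variables $\sqrt2\,g''_i$, $i\in J$. Applying (9) in dimension $|J|$ and averaging gives

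$$E_L\|(\nabla f)_J\|_2\le4\sqrt2\,L\,E\big[|J|^{1/4}\big].$$

Since $E|J|\le me^{-j^2/4}$, this bound and (10) imply

$$E_L\|(\nabla f)_{J_j}\|_2\le12\,m^{1/4}e^{-j^2/16}L. \tag{11}$$

Finally, group the coordinates according to the integer part of $|g_i|$. The triangle inequality gives

$$\Big(\sum_i(\partial_if)^2|g_i|^{2r}\Big)^{1/2}\le\sum_{j\ge0}(j+1)^r\|(\nabla f)_{J_j}\|_2.$$

The result follows from (11), because $(j+1)^re^{-j^2/32}\le(Cr)^{r/2}$ for all $j$ and $\sum_je^{-j^2/32}$ converges. □

*Theorem 3.3 (Gradient Bound: $\ell_d$ Norms):* For $2\le d\le\infty$,

$$E_L\|\nabla f\|_d\le C\,\Gamma_0L. \tag{12}$$

For $1\le d<2$, inequality (12) holds if $f$ is nonincreasing in each coordinate, and $E_L\|\nabla f\|_d\le4m^{1/d-1/4}L$ holds without that assumption.

*Proof:*

(Part 1: $4\le d<\infty$) Let $r=(d-2)/2$. Hölder's inequality with exponents $d-2$ and $(d-2)/(d-3)$, together with $\|v\|_d=1$, gives

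$$X\le\sum_i\Big(|g_i||v_i|^{\frac2{d-2}}\Big)|v_i|^{\frac{d(d-3)}{d-2}}\le\Big(\sum_iv_i^2|g_i|^{2r}\Big)^{1/(2r)}.$$

By Lemma 3.2,

$$E_L\big[\|\nabla f\|_dX^r\big]\le WL,\qquad W=(Cr)^{r/2}m^{1/4}.$$

For any $R>0$, use Lemma 3.1 where $X\le R$ and the last inequality where $X>R$. This yields

$$E_L\|\nabla f\|_d\le e(1+R)L+WR^{-r}L.$$

Choose $R=W^{1/(r+1)}=W^{2/d}$ to obtain

$$E_L\|\nabla f\|_d\le C\sqrt d\,m^{1/(2d)}L. \tag{13}$$

(Part 2: $d\ge2$) Hölder's inequality, applied to the norm and then to the expectation, shows that $E_L\|\nabla f\|_d$ is log-convex as a function of $1/d$. Interpolating between (9) and the case $d=4$ extends (13) to $2\le d\le4$.

Let $d_0=\max(4,\log m)$. For $2\le d\le d_0$, (13) implies (12). For $d>d_0$, use $\|\nabla f\|_d\le\|\nabla f\|_{d_0}$ and $m^{1/(2d_0)}\le\sqrt e$.

(Part 3: $d<2$) The general bound follows from (9) and $\|x\|_d\le m^{1/d-1/2}\|x\|_2$. If $f$ is nonincreasing, put $\psi=\min(L,\max(0,f))$. Gaussian integration by parts gives

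$$E_L\|\nabla f\|_1=-E\sum_i\partial_i\psi(g)=-E\big[\psi(g)\,\mathbf 1^Tg\big]\le\sqrt m\,L.$$

Interpolation between this bound and (9) proves (12). □

### B. Exact Penalization With Noisy Moments

*Theorem 3.4 (Sufficient Penalty):* Let $A$, $\bar b$, and the strictly positive prior $q$ be arbitrary, and let $b$ be given by (3). For either kind of constraint, every $1\le p\le\infty$, and every $L>0$,

$$E[\sigma^*(b);\,\phi(b)\le L]\le\frac{C\,\Gamma L}{\tau}. \tag{14}$$

Consequently, for every $\delta>0$,

$$P\Big\{b\text{ is feasible and }\sigma^*(b)>\frac{C\,\Gamma\log(1/q_{\min})}{\tau\delta}\Big\}\le\delta.$$

*Proof:* Let $f(x)=\phi(\bar b+\tau x)$, and let $\Omega$ be the interior of the convex set on which $f$ is finite. The boundary of a convex set has measure zero, so we may restrict attention to $g\in\Omega$ and assume that $\Omega$ is nonempty.

Choose a dense sequence in $\Omega$ and a supporting affine function of $f$ at each of its points. Let $f_j$ be the maximum of zero and the first $j$ of these functions. Then $f_j$ is polyhedral and $0\le f_j\le f$. For inequality constraints, $f_j$ is also nonincreasing.

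Subgradients of $f$ are locally bounded in $\Omega$, so $f_j\to f$ on $\Omega$. At almost every point of $\Omega$ all of these functions are differentiable. At such points, pointwise convergence of convex functions implies $\nabla f_j\to\nabla f$ [11, Theorem 24.5].

By Lemma 2.1, $\tau\sigma^*(b)=\|\nabla f(g)\|_d$ almost everywhere on $\Omega$. Since $f(g)\le L$ implies $0\le f_j(g)\le L$, Fatou's lemma and Theorem 3.3 give (14). The last statement follows from (7) and Markov's inequality. □

## IV. A Necessary Penalty Parameter

By Lemma 2.1, a large threshold requires a convex function that is steep but still falls in a short interval with substantial probability. We build such a function from small components and then encode it in moment constraints.

### A. Maxima of Sums

*Definition 4.1 (Upper Scale):* A real random variable $Y$ has *upper scale* $\lambda>0$ if there is a number $a$ such that

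$$P\{Y\ge a\}\ge\tfrac13,\qquad P\{Y\ge a+\lambda\theta\}\le2e^{-\theta}\quad\text{for all }\theta\ge0.$$

A *gate of order $n$* has $40n^2$ inputs, arranged in $n$ blocks of size $40n$. A *transversal* is a set consisting of one input from each block. The gate is specified by a nonempty family $\mathcal S$ of transversals, and its output is

$$\max_{S\in\mathcal S}\ \sum_{i\in S}x_i.$$

The output is convex and nondecreasing in the inputs. Although it is a sum of $n$ inputs, the next lemma shows that its scale need not grow with $n$.

*Lemma 4.2 (Preservation of Scale):* Suppose that the inputs are independent and identically distributed, with upper scale $\lambda$. There is an integer $N$, depending only on $n$ and the input distribution, with the following property. If $\mathcal S$ consists of $N$ uniformly random transversals, drawn independently of each other and of the inputs, then the output has upper scale $4\lambda$.

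*Proof:* All transversals have the same size, so we may shift and rescale the inputs to have $a=0$ and $\lambda=1$. An input $Y$ then satisfies

$$P\{Y\ge0\}\ge\tfrac13,\qquad Ee^{Y/2}\le1+\int_0^\infty\tfrac12e^{\theta/2}\cdot2e^{-\theta}\,d\theta=3.$$

Let $G_j(t)$ be the probability that a sum of $j$ independent inputs is at least $t$, where an empty sum is zero. The function $e^{t/4}G_n(t)$ is upper semicontinuous and positive at zero. It tends to zero as $t\to\pm\infty$, because $G_n(t)\le\min(1,3^ne^{-t/2})$. Let $t^*$ be a maximizer, and put $\rho=G_n(t^*)$. Then

$$G_n(t)\le\rho\,e^{-(t-t^*)/4}\quad\text{for all real }t. \tag{15}$$

Set $N=\lceil1/\rho\rceil$, so that $1\le N\rho\le2$. By (15) and the union bound, the output is at least $t^*+4\theta$ with probability at most $2e^{-\theta}$.

It remains to show that the output reaches $t^*$ with probability at least $1/3$. Requiring $j$ specified summands to be nonnegative shows that $G_{n-j}(t)\le3^jG_n(t)$. Suppose that two transversals share exactly $j$ inputs, and let $V$ be the sum of the shared inputs. By (15), the probability that both sums reach $t^*$ is

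$$E\big[G_{n-j}(t^*-V)^2\big]\le9^j\rho^2\,Ee^{V/2}\le27^j\rho^2.$$

For two independent random transversals, $j$ is binomial with parameters $n$ and $1/(40n)$. Hence

$$E\,27^j=\Big(1+\frac{26}{40n}\Big)^n\le e^{0.65}<2.$$

Let $Z$ be the number of the $N$ sums that reach $t^*$. We have $EZ=N\rho\ge1$ and $EZ^2\le EZ+2(EZ)^2$. The Cauchy–Schwarz inequality gives $P\{Z>0\}\ge(EZ)^2/EZ^2\ge1/3$. □

### B. A Tree of Gates

Consider a complete tree with $h$ levels of gates of order $n$. The output of each gate other than the root is one input of its parent. Each input of a lowest gate is the maximum of its own group of $B$ coordinates of $g$, which we call *leaves*. When $h=0$, the tree consists of one group of leaves and a trivial gate whose output equals its only input.

Let $F(g)$ be the output of the root. It is a maximum of finitely many sums, each over exactly $s=n^h$ distinct leaves ($s=1$ if $h=0$).

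The epigraph of a gate is the set of pairs $(x,z)$ such that $z$ is at least the output on input $x$. It is a polyhedral cone. The generators of these cones will become columns of $A$, so we need to count them.

*Lemma 4.3 (Choice of the Tree):* There are absolute constants $C_0$ and $0<c<1$ such that the following holds. Let $k\ge C_0m$ and $1\le d\le\infty$, and let $\kappa$ be as in (5). There is a tree, with random families that are independent of $g$, such that:

1. it has at most $m/2$ leaves and at most $m/6$ gates;
2. the epigraph of each gate is generated by at most $k/m$ vectors;
3. under the joint distribution of $g$ and the families, $F(g)$ has an upper scale $\lambda$ with $s^{1/d}/\lambda\ge c^\kappa\,\Gamma_0$.

If $d=\infty$, then $\kappa$ can be replaced by $1$.

*Proof:* Put

$$B=\big\lceil e^{\min(d,\log m)/2}\big\rceil,\qquad n=\left\lfloor\frac{(m/2B)^{1/(4\kappa)}}{\sqrt{40}}\right\rfloor.$$

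Then $2\le B\le\lceil\sqrt m\,\rceil\le m/2$. Take $h=2\kappa$ if $n\ge1$ and $d<\infty$. Otherwise take $h=0$.

(Part 1) The number of leaves is $B(40n^2)^h\le m/2$ if $h>0$, and $B$ if $h=0$. The number of gates is at most $(40n^2)^h/39$ in the first case and is one in the second.

(Part 2) The trivial gate needs three generators. For a gate of order $n$, the epigraph lies in dimension $40n^2+1$ and is defined by at most $(40n)^n$ distinct inequalities. Its lineality space is generated by at most $2(40n^2+1)$ vectors. Modulo that space, each extreme ray is determined by a set of at most $40n^2$ tight inequalities. Thus $\exp(Cn^3\log(2n))$ generators suffice. Since

$$n^4\le m^{1/\kappa}\le\log(k/m),$$

this number is at most $k/m$ when $C_0$ is large enough.

(Part 3) Choose $a\ge0$ with $P\{g_1\ge a\}=1/B$. The maximum of $B$ leaves reaches $a$ with probability at least $1-1/e$. It reaches $a+\theta$ with probability at most

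$$B\,P\{g_1\ge a+\theta\}\le e^{-a\theta-\theta^2/2}\le2e^{-(1+a)\theta}.$$

It therefore has upper scale $1/(1+a)\le C/\sqrt{\log B}$.

Draw the families of all the gates independently, level by level, as in Lemma 4.2. The inputs of any one gate come from disjoint subtrees, so they are independent and identically distributed. It follows that $F(g)$ has an upper scale $\lambda\le C4^h/\sqrt{\log B}$. For $d=\infty$, this already gives $1/\lambda\ge c\,\Gamma_0$.

For $d<\infty$, we have

$$s\ge13^{-2\kappa}(m/2B)^{1/2}.$$

Indeed, if $n\ge1$, rounding down loses a factor of at most $2$ at each level, and $2\sqrt{40}<13$. If $n=0$, the right-hand side is less than one. Finally, $(2B)^{1/(2d)}\le2e^{1/4}$ and $\log B\ge\frac12\min(d,\log m)$. Together these bounds give $s^{1/d}/\lambda\ge c\,52^{-2\kappa}\,\Gamma_0$, which has the required form. □

### C. Construction of the Moment Constraints

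*Theorem 4.4 (Necessary Penalty):* There are absolute constants $C_0$ and $0<c<1$ such that the following holds. Let $m\ge6$, $k\ge C_0m$, $1\le p\le\infty$, $\tau>0$, and $0<\delta\le1/10$. Let $q$ be uniform, and let $\kappa$ be as in (5). For either kind of constraint, there are $A\in\mathbb R^{m\times k}$ and $\bar b\in\mathbb R^m$ such that, under (3),

$$P\Big\{b\text{ is feasible and }\sigma^*(b)>c^\kappa\,\frac{\Gamma\log k}{\tau\delta}\Big\}>\delta. \tag{16}$$

If $p=1$, then $\kappa$ can be replaced by $1$.

*Proof:* Parts 1–4 prove (16) with $\Gamma_0$ in place of $\Gamma$, for all $\delta\le1/5$. Part 5 treats the remaining case. By symmetry of the noise, we may write $b=\bar b-\tau g$.

(Part 1: A short interval) Take the tree of Lemma 4.3. By Definition 4.1, $F(g)$ lies in some interval of length $3\lambda$ with probability at least $1/3-2e^{-3}>1/5$. Divide that interval into $\lfloor1/(5\delta)\rfloor$ equal parts. Because $F(g)$ has no atoms, one of the open parts $(a,a+\Delta)$ satisfies

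$$P\{a<F(g)<a+\Delta\}>\delta,\qquad\Delta\le30\lambda\delta. \tag{17}$$

By averaging, we can fix the families so that (17) holds with $g$ as the only source of randomness.

(Part 2: The constraints) For each gate, write a point $(x,z)$ of its epigraph as a nonnegative combination of the generators. Collect the coefficients for all the gates in a vector $\xi\ge0$, which has at most $k/6$ components. Every input variable $x$ and output variable $z$ is then a linear function of $\xi$.

Each leaf already has an index $i\in\{1,\dots,m\}$. Give each gate its own index from among those that remain. For parameters $\varepsilon>0$ and $t$, impose one inequality for each index:

$$\begin{aligned}
-x&\le-g_i&&\text{for a leaf that feeds the input }x,\\
z-x&\le-\varepsilon g_i&&\text{for a gate whose output }z\text{ feeds the input }x,\\
z&\le a+\Delta(2t-1)-\varepsilon g_i&&\text{for the root, with output }z,\\
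0&\le1-\varepsilon g_i&&\text{for an unused index.}
\end{aligned} \tag{18}$$

Write this system as $M\xi\le\beta_\varepsilon(g,t)$. For equality constraints, append $m$ nonnegative slack variables to $\xi$ and an identity matrix to $M$, and read every inequality that involves $M$ as an equation. In both cases, append zero columns until $M$ has $k-1$ columns. At least $k/2$ of the columns are then zero.

Let $F_\varepsilon(g)$ be computed in the same way as $F(g)$, except that $\varepsilon g_i$ is added to the output of the gate with index $i$. Fix $g$, and take $\varepsilon$ small enough that the unused rows hold. Because the gates are nondecreasing, (18) is solvable if and only if

$$t\ge t_\varepsilon(g)\stackrel{\text{def}}{=}\frac12+\frac{F_\varepsilon(g)-a}{2\Delta}. \tag{19}$$

As $\varepsilon\to0$, $t_\varepsilon(g)$ tends to $t_0(g)=\frac12+(F(g)-a)/(2\Delta)$.

Now write $w=(w_1,w')$, where $w'$ has $k-1$ components, and impose

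$$Mw'\le\varepsilon\,\beta_\varepsilon(g,w_1). \tag{20}$$

Move the term in $w_1$ to the left. Multiply the leaf rows by $\tau/\varepsilon$ and all the other rows by $\tau/\varepsilon^2$. The result has the form (1) with $b=\bar b-\tau g$, where $A$ and $\bar b$ depend on $\varepsilon$ but not on $g$. Let $f_\varepsilon(g)$ be the minimum relative entropy under these constraints.

(Part 3: The limiting value) Let $w^0$ minimize $\mathcal I(w;q)$ over the probability vectors with $w_1=0$ and $Mw'\le0$, and let $I_0$ be the minimum. The uniform distribution on the zero columns shows that $I_0\le\log2$. Let $e_1$ be the point mass at the first point, and define

$$\Psi(t)=\mathcal I\big(te_1+(1-t)w^0;q\big)=t\log(tk)+(1-t)\big(\log(1-t)+I_0\big).$$

For $1/2\le t<1$,

$$\Psi'(t)=\log\frac{tk}{1-t}-I_0\ge\log\frac k2. \tag{21}$$

We claim that

$$\lim_{\varepsilon\to0}f_\varepsilon(g)=\Psi(t_0(g))\quad\text{whenever }a<F(g)<a+\Delta. \tag{22}$$

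For such $g$, we have $1/2<t_0<1$. Evaluating the tree gives a solution of (18) at $t=t_\varepsilon$ in which all the variables $x$ and $z$, and all the slacks, stay bounded as $\varepsilon\to0$. Every point of a finitely generated cone is a nonnegative combination of linearly independent generators, so the corresponding vectors $\xi_\varepsilon$ can also be chosen bounded. For small $\varepsilon$,

$$t_\varepsilon e_1+\varepsilon\,(0,\xi_\varepsilon)+\big(1-t_\varepsilon-\varepsilon\mathbf 1^T\xi_\varepsilon\big)w^0 \tag{23}$$

is a probability vector that satisfies (20). It converges to $t_0e_1+(1-t_0)w^0$. Hence the constraints are feasible for small $\varepsilon$, and $\limsup f_\varepsilon(g)\le\Psi(t_0)$.

Conversely, if $w$ satisfies (20), then $w'/\varepsilon$ solves (18) at $t=w_1$, so $w_1\ge t_\varepsilon$ by (19). Every limit point $w$ of feasible vectors therefore has $w_1\ge t_0$ and $Mw'\le0$. The latter condition is invariant under positive scaling of $w'$. By the definition of $I_0$ and by (21),

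$$\mathcal I(w;q)\ge\Psi(w_1)\ge\Psi(t_0).$$

Compactness of the simplex and continuity of $\mathcal I$ complete the proof of (22).

(Part 4: The threshold) For almost every $g$ in the event (17), a unique set $S$ of $s$ leaves attains the maximum that defines $F(g)$. Let $\tilde g=g-\eta\mathbf 1_S$. For sufficiently small $\eta>0$,

$$F(\tilde g)=F(g)-\eta s>a,\qquad\|g-\tilde g\|_p=\eta s^{1/p}.$$

Apply (8) with $b'=\bar b-\tau\tilde g$. By (21) and (22),

$$\liminf_{\varepsilon\to0}\sigma^*(b)\ge\frac{\Psi(t_0(g))-\Psi(t_0(\tilde g))}{\tau\eta s^{1/p}}\ge\frac{s^{1/d}\log(k/2)}{2\Delta\tau}\ge\frac{s^{1/d}\log(k/2)}{60\lambda\tau\delta}.$$

Thus, for almost every $g$ in an event of probability greater than $\delta$, and for all sufficiently small $\varepsilon$, $b$ is feasible and $\sigma^*(b)$ exceeds half of the last expression. By Fatou's lemma, there is a single $\varepsilon$ for which this occurs with probability greater than $\delta$. Part 3 of Lemma 4.3 now gives (16) with $\Gamma_0$.

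(Part 5: Equality constraints with $p>2$) Start from the equality instance just constructed for $p=2$, with $2\delta$ in place of $\delta$. For an orthogonal matrix $U$, replace $(A,b)$ by $(UA,Ub)$. This preserves feasibility and the distribution of the noise. It replaces $\nabla\phi(b)$, which exists at almost every feasible $b$, by $U\nabla\phi(b)$.

Let $U$ be uniformly random. For a fixed Euclidean unit vector $y$, the vector $Uy$ is distributed as $\zeta/\|\zeta\|_2$, where $\zeta$ is standard Gaussian. By the inequalities of Markov and Chebyshev, each of the events $\|\zeta\|_2\le2\sqrt m$ and $\|\zeta\|_1\ge m/10$ has probability at least $3/4$. Therefore, with probability at least $1/2$,

$$\|Uy\|_d\ge m^{1/d-1}\|Uy\|_1\ge\tfrac1{20}\,m^{1/d-1/2}.$$

The original instance has $\|\nabla\phi(b)\|_2>c^\kappa m^{1/4}\log k/(2\tau\delta)$ on a feasible event of probability greater than $2\delta$. By Fubini's theorem and Lemma 2.1, some fixed $U$ gives (16) with $\Gamma=m^{1/d-1/4}$ and a smaller $c$. □

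Theorems 3.4 and 4.4 together prove (5).

## V. Application to Gaussian Surface Area

A polytope with $k$ facets has Gaussian surface area $O(\sqrt{\log k})$ in every dimension. This result is due to Nazarov; see [12]. Under equality constraints, the feasible moments form the convex hull of the columns of $A$, so the relevant count is the number of vertices. A logarithmic bound fails for that count: a linear number of vertices is enough to approach Ball's exponent.

*Theorem 5.1 (Polytopes With Few Vertices):* Let $m\ge6$ and $k\ge C_0m$, and let $\kappa$ be as in (5). There is a polytope in $\mathbb R^m$ with at most $k$ vertices and Gaussian surface area at least $c^\kappa m^{1/4}$. In particular, for every $\alpha>0$ there is a constant $C_\alpha$ such that $C_\alpha m$ vertices suffice for surface area $c\,m^{1/4-\alpha}$.

*Proof:* Use Parts 1 and 2 of the preceding proof with equality constraints, $d=2$, and $\delta=1/5$, so that $\Delta=3\lambda$. For a real number $z$, let

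$$K_z=\{g: F_\varepsilon(g)\le z,\ \ \varepsilon g_i\le1\text{ for all unused }i\}.$$

Define $t$ by $z=a+\Delta(2t-1)$. Then $K_z$ is the set of $g$ for which $\beta_\varepsilon(g,t)$ lies in the cone generated by the columns of $M$. The map $g\mapsto\beta_\varepsilon(g,t)$ is affine and invertible. Hence $K_z$ is a translate of a cone with at most $k/2$ generators.

By (17) and Fatou's lemma, we can fix $\varepsilon$ so that the event

$$a<F_\varepsilon(g)<a+\Delta,\qquad\varepsilon g_i<1\text{ for all unused }i$$

has probability greater than $1/5$. The function $F_\varepsilon$ is polyhedral, and $\|\nabla F_\varepsilon\|_2\ge\sqrt s$ almost everywhere. By (6), some $K_z$ has Gaussian surface area greater than $\sqrt s/(15\lambda)$.

Truncate $K_z$ by requiring the coefficients of its generators to sum to at most $R$. The result is a polytope with at most $k/2+1$ vertices. Bounded subsets of a finitely generated cone have representations with bounded coefficients, so this polytope agrees with $K_z$ on any given ball once $R$ is large. Its surface area therefore exceeds $\sqrt s/(15\lambda)$ for large $R$. Part 3 of Lemma 4.3 completes the proof. □

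## VI. Extensions

We describe two variations on the results, and then note what remains open.

### A. Other Sources of Noise

The bound (14) is uniform in $A$, $\bar b$, and $q$. By conditioning, it continues to hold when these data are random and independent of $g$. It therefore covers additional independent errors in $A$. It also covers Gaussian noise in $b$ whose covariance matrix has smallest eigenvalue at least $\tau^2$, because such noise is the sum of $\tau g$ and an independent Gaussian vector.

### B. Constraints That Are Nearly Always Feasible

For $\delta=1/10$, the instances of Theorem 4.4 can be made feasible with probability at least $0.99$. In Part 1 of the proof, take $a$ from Definition 4.1 and let $\Delta=10\lambda$. Then

$$P\{a<F<a+\Delta\}-100\,P\{F\ge a+\Delta\}\ge\tfrac13-202e^{-10}>0.3.$$

Fix families for which the left-hand side still exceeds $0.3$. The interval then has probability greater than $2\delta$, and $P\{F\ge a+\Delta\}<0.007$. Whenever $F(g)<a+\Delta$, the vector (23), with $t_\varepsilon$ replaced by $\max(t_\varepsilon,1/2)$ and $\xi_\varepsilon$ chosen accordingly, is feasible for small $\varepsilon$. The rest of the proof is unchanged, apart from the constant.

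### C. Limitations

The matrices in Theorem 4.4 have entries that are large compared with $\tau$. Dividing $A$, $\bar b$, and $\tau$ by a common factor leaves $\tau\sigma^*$ unchanged, so the entries can be placed in $[-1,1]$ at the cost of a small noise level. We have not determined the threshold when the ratio of the entries to $\tau$ is bounded in advance, or when $k<C_0m$. For $p>1$ and $k=m^2$, the two sides of (5) differ by a factor $m^{O(1/\log\log m)}$, and we do not know whether this factor can be removed.

## References

[1] M. P. Friedlander and M. R. Gupta, "On minimizing distortion and relative entropy," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, pp. 238–245, 2006.

[2] S.-P. Han and O. L. Mangasarian, "Exact penalty functions in nonlinear programming," *Math. Program.*, vol. 17, pp. 251–269, 1979.

[3] L. L. Campbell, "Minimum cross-entropy estimation with inaccurate side information," *IEEE Trans. Inf. Theory*, vol. 45, no. 7, pp. 2650–2652, 1999.

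[4] M. Singh and N. K. Vishnoi, "Entropy, optimization and counting," in *Proc. 46th ACM Symp. Theory of Computing*, 2014, pp. 50–59.

[5] D. Straszak and N. K. Vishnoi, "Maximum entropy distributions: Bit complexity and stability," in *Proc. Conf. Learning Theory*, 2019; arXiv:1711.02036.

[6] K. Ball, "The reverse isoperimetric problem for Gaussian measure," *Discrete Comput. Geom.*, vol. 10, pp. 411–420, 1993.

[7] J. Dunagan, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of condition numbers and complexity implications for linear programming," *Math. Program.*, vol. 126, pp. 315–350, 2011.

[8] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, vol. 1807. Berlin: Springer, 2003, pp. 169–187.

[9] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica*, vol. 16, pp. 243–258, 1996.

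[10] E. Mossel and R. O'Donnell, "On the noise sensitivity of monotone functions," *Random Struct. Algorithms*, vol. 23, no. 3, pp. 333–350, 2003.

[11] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[12] A. R. Klivans, R. O'Donnell, and R. A. Servedio, "Learning geometric concepts via Gaussian surface area," in *Proc. 49th IEEE Symp. Foundations of Computer Science*, 2008, pp. 541–550.
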